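\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Limits of Selecting among Missingness Models for Sequential Outcomes: Two Waves versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sequential outcomes are self-censoring, later nonresponse may also depend on either the previous response indicator or the previous outcome. Wang, Liu and Luo (2026) proposed choosing between these graphs from two waves of data and left longer panels open. We ask how much accuracy is lost by not knowing the graph. With two waves and first-wave response probability at least $p$, two laws from different graphs at observed-data distance $\epsilon$, in a Hellinger-type metric, both lie within $\epsilon/\sqrt p$ of one law in the common submodel. The constant is sharp, and no completeness condition is needed. With three waves, no such inequality holds. Under positivity, bridge, smoothness and moment conditions, each graph admits a uniformly root-$n$ estimator of a bounded second-wave mean among first-wave respondents. Yet for any sequence tending to zero, we construct a subclass on which this mean is identified without knowing the graph and the minimax error eventually exceeds that sequence. We also find an exact threshold in a family whose second-wave respondents have uniform outcomes joined by a Gaussian AR(1) copula with correlation $r>2^{-1/2}$. There, root-$n$ estimation is always possible when the graph is known, and is possible when it is unknown if and only if $r\ge 2^{-1/6}$.
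\end{abstract}

\section{Introduction}\label{sec:intro}

Participants in a panel study may skip a wave because of the value they would have reported. Recovering the outcome distribution then requires restrictions on the response mechanism. These are often expressed by a graph, or by a shadow variable that predicts the outcome but does not enter its response probability \citep{Ma2003,DH2010,LiY2023,Zuo2025}. For a given graph, a mean can be estimated at the root-$n$ rate when a suitable bridge function exists and regularity conditions hold, even if recovering the whole distribution is ill posed \citep{ST2012,LiW2023,Diaz2026}.

The graph itself is usually uncertain, and \citet{GuoNabi2026} list the combination of estimation with graph selection as an open direction. \citet{WLL2026} address it for two waves. In their model $M_1$, later nonresponse depends on the earlier response indicator. In their model $M_2$, it depends on the earlier outcome. They identify both models under rank or completeness conditions and compare parametric versions by the test of \citet{Vuong1989}. They also prove that Wald inference survives selection at a fixed law where one model has a positive likelihood advantage. The first extension they propose is to longer panels.

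We study a requirement for any such extension. If a functional can be estimated accurately under each graph, can it be estimated accurately when we know only that one of the two holds? Several general results suggest caution. \citet{Molenberghs2008} showed that different missingness models can fit equally well. \citet{Evans2020} showed that parametric models which meet tangentially are hard to tell apart. In the white noise model, \citet{CaiLow2004} showed that the risk over a union of convex classes depends on moduli of continuity between the classes. We borrow the viewpoint of the last two papers, which do not determine how $M_1$ and $M_2$ meet. Our question also differs from the nonuniformity of post-selection limit laws \citep{LP2005} and from weak shadow variables \citep{Bucker2026}. Our lower bounds apply to every estimator, and each graph taken alone identifies the target strongly.

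We make three contributions. First, for two waves we prove a sharp inequality showing that $M_1$ and $M_2$ can be close only near their common submodel. Its constant depends only on a lower bound for the first-wave response probability. Second, for three waves we give nonparametric classes, one per graph, that each admit a root-$n$ estimator. We then construct subclasses on which the target is identified but estimation without the graph is arbitrarily slow. Third, within a Gaussian autoregressive family we find the exact boundary at which the root-$n$ rate is lost. To our knowledge, no such rate separation has been shown before for competing missingness graphs.

Section~\ref{sec:frame} defines the models. Sections~\ref{sec:two} and~\ref{sec:three} treat two and three waves, and Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the Appendix.

\section{Framework and Notation}\label{sec:frame}

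Let $X$ be a fully observed covariate and $Y=(Y_1,\ldots,Y_T)$ the outcomes, where $T\in\{2,3\}$. All take values in standard Borel spaces. The record $O$ consists of $X$, the response indicators $R_1,\ldots,R_T$, and those $Y_t$ for which $R_t=1$. We observe $n$ independent records. A full-data law $P$ is a law of $(X,Y,R_1,\ldots,R_T)$, and $P^o$ is the induced law of $O$.

The law of $(X,Y)$ is unrestricted, and $P(R_1=1\mid X,Y)=\pi_1(X,Y_1)$. For $t\ge2$,
\[
P(R_t=1\mid X,Y,R_1,\ldots,R_{t-1})=
\begin{cases}
\pi_t(R_{t-1},Y_t)&\text{in }M_1,\\
\pi_t(Y_{t-1},Y_t)&\text{in }M_2,\\
\pi_t(Y_t)&\text{in }M_\phi.
\end{cases}
\]
All $\pi_t$ take values in $(0,1]$, so setting $R_{t-1}=1$ shows that $M_1\cap M_2=M_\phi$. For $T=2$ these are graphs (f), (i) and (c) in Figure~1 of \citet{WLL2026}, except that $Y_1$ need not be binary. We write $M_j(p)$ for the laws in $M_j$ with every $\pi_t\ge p$.

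We measure distance through the observed data:
\begin{equation}\label{eq:d}
d(P,Q)=\Big\{1-\Big(\int\sqrt{dP^o\,dQ^o}\Big)^2\Big\}^{1/2}
=\min_{c\ge0}\big\|\sqrt{dP^o}-c\sqrt{dQ^o}\big\|_2 .
\end{equation}
This is the sine of the angle between the root densities. It satisfies the triangle inequality and is within a factor $\sqrt2$ of the Hellinger distance. By Le Cam's inequality \citep[Section~2.4]{Tsybakov2009}, the total variation distance between samples of size $n$ satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}_n(P,Q)\le\{1-(1-d(P,Q)^2)^n\}^{1/2}\le\sqrt n\,d(P,Q).
\end{equation}

A real functional $\tau$ is \emph{$L$-stable at $P$ within} a class $\mathcal M$ if
\[
|\tau(F)-\tau(P)|\le L\,d(F,P)\qquad\text{for all }F\in\mathcal M .
\]
It is \emph{identified without the graph} at $P$ if $\tau(F)=\tau(P)$ whenever $F^o=P^o$ and $F\in M_1(p)\cup M_2(p)$ for some $p>0$. Its minimax risk over $\mathcal M$ is
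\[
\mathcal R_n(\mathcal M)=\inf_{\hat\tau}\sup_{P\in\mathcal M}E_P|\hat\tau-\tau(P)|.
\]
The infimum includes every procedure that selects a graph and then estimates under it.

\section{Model Selection with Two Waves}\label{sec:two}

\subsection{Distance to the Common Submodel}

Let $T=2$, $P\in M_1$ and $Q\in M_2$. Write $\xi=1/\pi_1^Q-1$ for the first-wave nonresponse odds under $Q$. Define the \emph{hybrid} $S$ of $P$ and $Q$ by
\[
S(dx,dy_1,dy_2,r_1,r_2)\ \propto\ \xi(x,y_1)^{1-r_1}\,P(dx,dy_1,dy_2,R_1=1,r_2),
\]
with $0^0=1$. Its response probabilities are $\pi_1^Q(x,y_1)$ and $\pi_2^P(1,y_2)$, so $S\in M_\phi$.

\begin{theorem}[Sharp Two-Wave Inequality]\label{thm:two}
Let $T=2$ and $0<p<1$.

(i) If $P\in M_1$, $Q\in M_2$ and $\pi_1^Q\ge p$, then their hybrid satisfies
\[
\max\{d(P,S),d(Q,S)\}\le p^{-1/2}\,d(P,Q).
\]

(ii) For every $C<p^{-1/2}$, there are such $P$ and $Q$, with binary $X,Y_1,Y_2$, for which $\inf_{F\in M_\phi}d(P,F)>C\,d(P,Q)$.
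\end{theorem}

The bound does not depend on the outcome spaces or on how informative $X$ is. In particular, when $\pi_1^Q$ is bounded away from zero, any observed-data law shared by the two graphs is generated by their common submodel. The proof is in Appendix~\ref{app:two}.

\subsection{Consequences for Estimation}

Since the hybrid belongs to both models, bounds that hold within each graph can be joined through it.

\begin{corollary}[Stability under the Wrong Graph]\label{cor:stable}
In Theorem~\ref{thm:two}(i), suppose $\tau$ is $L_1$-stable at $P$ within $M_1$ and $L_2$-stable at $Q$ within $M_2$. Then
\[
|\tau(P)-\tau(Q)|\le(L_1+L_2)\,p^{-1/2}\,d(P,Q),
\]
and the factor $p^{-1/2}$ cannot be reduced in general. If $P\in M_1(p)$ and $Q\in M_2(p)$, stability within these smaller classes suffices for the inequality.
\end{corollary}

Thus a fit from the wrong graph is harmless when it is close to the observed-data law and both graphs are stable.

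There is a corresponding result for estimators. For a class $\mathcal F$ of functions of $O$, let $\|P-Q\|_{\mathcal F}=\sup_{f\in\mathcal F}|E_Pf-E_Qf|$. Let $O^-$ be the record with $Y_1$ erased and $R_1$ set to zero, and put
\[
\Lambda_\xi f(O)=R_1\{f(O)+\xi(X,Y_1)f(O^-)\}.
\]

\begin{corollary}[Estimation without the Graph]\label{cor:est}
Let $T=2$ and $\mathcal C_j\subset M_j(p)$. Let $\mathcal F$ be uniformly bounded by $L$ and contain the constant $L$. Suppose $|\tau(P)-\tau(F)|\le\|P-F\|_{\mathcal F}$ whenever $P\in\mathcal C_j$ and $F$ either lies in the same $\mathcal C_j$ or is a hybrid of members of $\mathcal C_1$ and $\mathcal C_2$. Let $\mathcal F^+$ consist of $\mathcal F$ and all $\Lambda_\xi f$ with $f\in\mathcal F$ and $\xi$ arising in $\mathcal C_2$.

If $\hat P\in\mathcal C_1\cup\mathcal C_2$ minimizes the $\mathcal F^+$-distance to the empirical law $\mathbb P_n$ to within $1/n$, then
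\[
|\tau(\hat P)-\tau(P)|\le10\,\|\mathbb P_n-P\|_{\mathcal F^+}+5/n
\qquad\text{for all }P\in\mathcal C_1\cup\mathcal C_2 .
\]
\end{corollary}

The estimator is therefore root-$n$ consistent whenever $\mathcal F^+$ is a Donsker class. No separation between the graphs is required.

\section{Model Selection with Three Waves}\label{sec:three}

Now let $T=3$, with real outcomes. For a fixed measurable $\psi:\mathbb R\to[0,1]$, the target is
\[
\tau(P)=E_P\{\psi(Y_2)\mid R_1=1\}.
\]
In all our examples $R_1$ is independent of everything else. The lower bounds therefore also apply to the population mean of $\psi(Y_2)$.

\subsection{Estimation under a Known Graph}

On $\{R_1=1\}$, the second-wave nonresponse odds $u_P=1/\pi_2-1$ are a function of $A_1=Y_2$ in $M_1$ and of $A_2=(Y_1,Y_2)$ in $M_2$. Each graph supplies a shadow variable for $Y_2$: the previous outcome in $M_1$, and the next one in $M_2$. For a function $b$, write $B_b=b(Y_1)$ in $M_1$ and $B_b=R_3\,b(Y_1,Y_3)$ in $M_2$.

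\begin{assumption}\label{as:bridge}
For $P\in M_j$, there is a bounded bridge function $b_P$ such that
\[
E_P(B_{b_P}\mid A_j,R_1=R_2=1)=\psi(Y_2).
\]
\end{assumption}

This is a version of the representer condition of \citet{LiW2023}. Let $\|\cdot\|_{C^2}$ be the largest supremum norm among a function and its partial derivatives of order at most two. Let $\mathcal P_j(p,K)$ contain the laws in $M_j(p)$ that satisfy Assumption~\ref{as:bridge} and
\[
\|u_P\|_{C^2}\le K,\qquad\|b_P\|_{C^2}\le K,\qquad E_P|Y|^4\le K .
\]
The outcome law, the odds and the bridge are all unknown. Define
\begin{equation}\label{eq:phi}
\varphi_{u,b}=R_2\psi(Y_2)+R_2u(A_j)\{\psi(Y_2)-B_b\}+(1-R_2)B_b .
\end{equation}
With $N=\sum_iR_{1i}$, set $\hat\tau_j=0$ if $N=0$, and otherwise
\[
\hat\tau_j=\inf_{\|u\|_{C^2}\le K}\ \sup_{\|b\|_{C^2}\le K}\ \frac1N\sum_{i:R_{1i}=1}\varphi_{u,b}(O_i).
\]

\begin{theorem}[Root-$n$ Estimation under Either Graph]\label{thm:known}
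Let $j\in\{1,2\}$ and $p>0$.

(i) If $P\in M_j(p)$ satisfies Assumption~\ref{as:bridge} with $|b_P|\le K$, then $\tau$ is $2(1+K)p^{-2}$-stable at $P$ within all of $M_j(p)$.

(ii) There is $C=C(p,K)$ such that $E_P\{\hat\tau_j-\tau(P)\}^2\le C/n$ for every $P\in\mathcal P_j(p,K)$.
\end{theorem}

Theorem~\ref{thm:known} is the benchmark for our lower bounds. Its proof, in Appendix~\ref{app:known}, adapts the saddle-point idea of \citet{JiangHuang2020}; see also \citet{Kallus2021}.

\subsection{How One Graph Imitates the Other}

The edge $Y_1\to R_2$ changes who misses the second wave. It thereby changes the distribution of $Y_3$ among those who return. The edge $R_2\to R_3$, together with self-censoring of $Y_3$, can produce the same change by altering who returns.

Fix a base law $G$ for $(X,Y)$. Take functions $\delta(Y_3)$ and $\eta(Y_1,Y_2)$ bounded in absolute value by $1/2$, with $E_G\eta=0$. Table~\ref{tab:laws} defines $P_\delta\in M_1(1/4)$ and $Q_\eta\in M_2(1/4)$. Under both, $(X,Y)$ has law $G$ among second-wave respondents.

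\begin{table}[ht]
\centering
\caption{Two families of three-wave laws built on $G$.}\label{tab:laws}
\begin{tabular}{ccccc}
\toprule
&Law of $(X,Y)$&$\pi_1$&$\pi_2$&$\pi_3$\\
\midrule
$P_\delta$&$G$&$1/2$&$1/2$&$\{1+(1-R_2)\delta(Y_3)\}/2$\\
$Q_\eta$&$(1+\eta/2)\,G$&$1/2$&$1/(2+\eta)$&$1/2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:mimic}
If $E_G(\eta\mid X,Y_1,Y_3)=\delta(Y_3)$, then, with $D=E_G(\eta\mid X,Y_1)$,
\[
\tau(Q_\eta)-\tau(P_\delta)=\tfrac12E_G\{\eta\,\psi(Y_2)\},
\qquad d(P_\delta,Q_\eta)^2\le\tfrac12E_G(D^2).
\]
\end{lemma}

The first expression can be much larger than $D$. The discrepancy already occurs with binary outcomes.

\begin{example}\label{ex:binary}
Let $X$ be constant. Under $G$, let $Y_1,Y_3$ be independent uniform signs and let $Y_2$ be a sign with conditional mean $(Y_1+Y_3)/3$. Take $\psi(y)=1\{y=1\}$, $\eta=(3Y_2-Y_1)/8$ and $\delta=Y_3/8$. Then $D=0$, so $P_\delta$ and $Q_\eta$ have the same observed-data law. However, $\tau(P_\delta)=1/2$ and $\tau(Q_\eta)=7/12$.

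Bayes' rule gives $E_G(Y_1\mid Y_2)=Y_2/3$ and $E_G(Y_3\mid Y_1,Y_2)=(3Y_2-Y_1)/8$. Hence the two laws have bridges $(1+3y_1)/2$ and $1+(y_1+8y_3)/3$, respectively. By Theorem~\ref{thm:known}(i), $\tau$ is stable at each within its own graph, for every positivity bound $p\le1/4$. In particular, no law in $M_\phi$ generates their common observed-data law. Theorem~\ref{thm:two}(i) therefore fails for three waves with any constant.
\end{example}

In Example~\ref{ex:binary}, identification itself depends on knowing the graph. The next two theorems show that restoring identification does not restore the rate. They concern the class $\mathcal G=\mathcal G_1\cup\mathcal G_2$, where
\[
\mathcal G_1=\{P_\delta:|\delta|\le1/2\},\qquad
\mathcal G_2=\{Q_\eta:E_G\eta=0,\ \|\eta\|_{C^2}\le1/2\}.
\]
The statistician may know $G$.

\subsection{An Exact Threshold for Autoregressive Outcomes}

Under $G$, let $Y$ be centered Gaussian with $\operatorname{Cov}(Y_i,Y_j)=r^{|i-j|}$, where $0<r<1$. Let $X=\beta Y_3+\varepsilon$, where $\beta\ge0$ and $\varepsilon$ is an independent standard normal variable. This equation specifies a joint law and carries no temporal meaning. When $\beta=0$ the covariate is uninformative. When $\beta>0$ it is complete for $Y_2$ given $Y_1$, which is the completeness condition in Theorem~2 of \citet{WLL2026}.

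Take $\psi(y)=\Phi(y/s)$, where $s>0$ and $\Phi$ is the standard normal distribution function. Define positive numbers $\lambda,\kappa,v$ by
\[
\lambda^2=\frac1{r^2(1+s^2)},\qquad
\kappa^2=1-\frac1{(1-r^4)^{-1}+\beta^2},\qquad
v=1+r^{-2}-r^2 .
\]
Here $\kappa$ is the multiple correlation of $Y_3$ with $(X,Y_1)$.

\begin{theorem}[Threshold for Root-$n$ Estimation]\label{thm:ar}
For this $G$ and $\psi$, suppose $\lambda<1$.

(i) For some $K$, $\mathcal G_j\subset\mathcal P_j(1/4,K)$ for $j=1,2$. At every law in $\mathcal G$, the target is identified without the graph.

(ii) If $\lambda\le\kappa$, then $\mathcal R_n(\mathcal G)=O(n^{-1/2})$.

(iii) If $\lambda>\kappa$, then for some $c>0$ and all large $n$,
\[
\mathcal R_n(\mathcal G)\ge c\,(\log n)^{-3/2}\,n^{-\gamma},
\qquad\gamma=\frac{v-\lambda^2}{2(v-\kappa^2)}<\frac12 .
\]
Moreover, there are $P_n\in\mathcal G_1$ and $Q_n\in\mathcal G_2$ whose targets differ by at least this lower bound and for which $\sqrt n\,d(P_n,Q_n)\to0$.
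\end{theorem}

For $s=1$ and $\beta=0$, we may regard the uniform variables $\Phi(Y_t)$ as the outcomes and $\tau$ as the mean of the second. The condition $\lambda<1$ becomes $r>2^{-1/2}\approx0.707$. In that range, not knowing the graph destroys the root-$n$ rate on $\mathcal G$ exactly when
\[
r<2^{-1/6}\approx0.891 .
\]
At $r=0.75$, for example, $\gamma\approx0.35$.

The pairs in part (iii) also limit selection and interval estimation. By \eqref{eq:tv}, the two error probabilities of any rule that chooses a graph sum to $1-o(1)$ or more. An interval with coverage $1-\alpha$ on $\mathcal G$ must contain both targets with $P_n$-probability at least $1-2\alpha-o(1)$. For $\alpha<1/2$, its length cannot be uniformly of order $n^{-1/2}$.

These pairs are not local alternatives to the common submodel. Theorem~\ref{thm:known}(i) gives a constant $L$ such that, for every $F\in M_\phi(1/4)$,
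\[
|\tau(P_n)-\tau(Q_n)|\le L\{2d(P_n,F)+d(P_n,Q_n)\}.
\]
Their distance from $M_\phi(1/4)$ is therefore of larger order than $n^{-1/2}$.

\subsection{Arbitrarily Slow Rates}

With a different base law, the loss has no limit.

\begin{theorem}[No Guaranteed Rate without the Graph]\label{thm:slow}
Let $\psi(y)=\Phi(y/2)$. There is a constant $K$ such that, for every positive sequence $\epsilon_n\to0$, some base law $G$ has the following properties.

(i) $\mathcal G_j\subset\mathcal P_j(1/4,K)$ for $j=1,2$.

(ii) Under $G$, $X$ is complete for $Y_2$ given $Y_1$. At every law in $\mathcal G$, the target is identified without the graph.

(iii) $\mathcal R_n(\mathcal G)>\epsilon_n$ for all large $n$.
\end{theorem}

An analyst who is told the graph attains error $Cn^{-1/2}$ by Theorem~\ref{thm:known}, without knowing $G$ and with $C$ independent of $(\epsilon_n)$. An analyst who is told $G$ but not the graph cannot attain error $\epsilon_n$ uniformly.

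\section{Discussion}\label{sec:disc}

The two-wave comparison of \citet{WLL2026} has a protective property: two laws from different graphs that fit similarly are both near one law from the common submodel. With three waves, the graphs can use different shadow variables for the same outcome, and this protection is lost. An extension of their procedure that is uniformly root-$n$ accurate needs conditions beyond those that suffice for each graph, and completeness is not enough. In Example~\ref{ex:binary}, even a correct finding that the two fits are indistinguishable does not mean that they give the same answer. None of this contradicts the fixed-law parametric theory of \citet{WLL2026}.

Our results have three limits. The threshold in Theorem~\ref{thm:ar} is exact for $\mathcal G$, but part (ii) makes no claim about larger classes. We have not shown that the exponent $\gamma$ is optimal. Finally, all our three-wave examples satisfy $X\indep Y_2\mid(Y_1,Y_3)$ under $G$. Which quantitative departures from this restriction restore an inequality like Theorem~\ref{thm:two} remains open.

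\newpage
\appendix
\begin{center}\bf\huge Appendix\end{center}

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:two}(i)}

For finite measures, write $h(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$. For a measure $\mu$ on records, let $\mu_k$ be its restriction to $\{R_1=k\}$. Let $\mathcal K\mu_1$ be the image of $\xi\mu_1$ under $O\mapsto O^-$. Since $\xi\le p^{-1}-1$ and measurable maps do not increase $h$,
\[
h(\mathcal K\mu_1,\mathcal K\nu_1)\le(p^{-1}-1)^{1/2}\,h(\mu_1,\nu_1).
\]

Take $\mu=aP^o$ and $\nu=bQ^o$ with $a,b\ge0$. Under $Q$ we have $R_1\indep(Y_2,R_2)\mid(X,Y_1)$, so $\nu_0=\mathcal K\nu_1$. The measure $\sigma=\mu_1+\mathcal K\mu_1$ is a nonnegative multiple of $S^o$. Put $e_k=h(\mu_k,\nu_k)$, so that $h(\mu,\nu)^2=e_0^2+e_1^2$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
h(\mu,\sigma)&=h(\mu_0,\mathcal K\mu_1)\le e_0+(p^{-1}-1)^{1/2}e_1\le p^{-1/2}h(\mu,\nu),\\
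h(\nu,\sigma)^2&=e_1^2+h(\mathcal K\nu_1,\mathcal K\mu_1)^2\le p^{-1}h(\mu,\nu)^2 .
\end{align*}
In the first line, set $a=1$ and minimize over $b$. In the second, set $b=1$ and minimize over $a$. The two claims follow from \eqref{eq:d}. \qed

\subsection{Proof of Theorem~\ref{thm:two}(ii)}

Fix $0<\epsilon<1/2$. Under $F_0\in M_\phi$, let $X,Y_1$ be independent uniform signs and let $Y_2$ be a sign with conditional mean $\epsilon X+Y_1/2$. Let $\pi_1=p$ and $\pi_2=1/2$. Write $E_0$ for expectation under $F_0$, and put $e=2R_2-1$. For small $t>0$, we construct $P^t\in M_1$ and $Q^t\in M_2$ whose observed-data densities relative to $F_0^o$ are, respectively,
\begin{equation}\label{eq:dens}
1+t(1-R_1)Xe\qquad\text{and}\qquad1+t(1-p)Xe .
\end{equation}

\textbf{Step 1: Construct $P^t$.}
Keep $F_0$ on $\{R_1=1\}$. Also keep the law of $(X,R_1)$ and the law of $Y_2$ given $(X,Y_1,R_1)$. Set $k(y)=(1-ty/\epsilon)/(1-t^2)$. Then $E_0\{k(Y_2)\mid X=x\}=(1+tx)^{-1}$, so
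\[
f_t(y\mid x)=(1+tx)\,k(y)\,F_0(Y_2=y\mid X=x)
\]
is a probability mass function with mean $\epsilon x+O(t)$. We can make it the law of $Y_2$ given $(X=x,R_1=0)$ by giving $Y_1$ a suitable mean of order $t$ in that stratum. Finally, put $\pi_2(0,y)=1/\{2k(y)\}$. This gives the first density in \eqref{eq:dens}.

\textbf{Step 2: Construct $Q^t$.}
Keep the law of $(X,Y_1,R_1)$. With $a=(1-p)t$, set
\[
u(y_1,y_2)=\frac{1+a^2-2a(y_2-y_1/2)/\epsilon}{1-a^2}.
\]
This is positive for small $t$, and $E_0(u\mid X=x,Y_1)=(1-ax)/(1+ax)$. Hence
\[
Q^t(y_2\mid x,y_1)=\tfrac12(1+ax)\{1+u(y_1,y_2)\}F_0(y_2\mid x,y_1)
\]
sums to one. Taking $\pi_2=1/(1+u)$ gives the second density in \eqref{eq:dens}.

\textbf{Step 3: Bound the distance to $M_\phi$.}
The law $F_0^o$ has full support on a finite set. For observed-data laws within $O(t)$ of it, with relative densities $f$ and $f'$, we have $4d^2=E_0(f-f')^2\{1+o(1)\}$. Thus
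\begin{equation}\label{eq:dpq}
4d(P^t,Q^t)^2=t^2p(1-p)\{1+o(1)\}.
\end{equation}

Choose $S^t\in M_\phi$ minimizing $d(P^t,\cdot)$ to within $t^2$. Since $F_0\in M_\phi$, the observed-data law of $S^t$ is within $O(t)$ of $F_0^o$. Let $k_t=1/\pi_2^{S^t}$. For every function $g$ of $(X,R_1,R_1Y_1)$,
\begin{equation}\label{eq:mom}
E_{S^t}[g\{R_2k_t(Y_2)-1\}]=0 .
\end{equation}
The choices $g=R_11\{Y_1=\pm1\}$ give a linear system for $k_t$. Its matrix tends to the nonsingular matrix with entries $p(1+y_1y_2/2)/8$. Therefore $k_t=2+O(t)$.

Now take
\[
g=(1-R_1)X-\frac{2(1-p)\epsilon}{p}R_1Y_1 .
\]
Then $E_0g=E_0(gY_2)=0$, so $E_{S^t}(gR_21\{Y_2=y\})=O(t)$ for each $y$. By \eqref{eq:mom},
\[
E_{S^t}(ge)=E_{S^t}[gR_2\{2-k_t(Y_2)\}]=O(t^2).
\]
On the other hand, $E_{P^t}(ge)=t(1-p)$. The Cauchy--Schwarz inequality gives
\[
4d(P^t,S^t)^2\ge\frac{t^2(1-p)^2}{E_0g^2}\{1+o(1)\}
=\frac{t^2p(1-p)}{p+4(1-p)\epsilon^2}\{1+o(1)\}.
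\]
Divide by \eqref{eq:dpq}. Taking $\epsilon$ small, and then $t$ small, proves the claim. \qed

\subsection{Proofs of Corollaries~\ref{cor:stable} and~\ref{cor:est}}

For Corollary~\ref{cor:stable}, use $|\tau(P)-\tau(Q)|\le L_1d(P,S)+L_2d(Q,S)$ and Theorem~\ref{thm:two}(i). The hybrid takes its response probabilities from $P$ and $Q$, so it inherits any common lower bound on them. For sharpness, define $\tau(F)=\inf_{F'\in M_\phi}d(F,F')$ on $M_1$ and $\tau=0$ on $M_2$. The definitions agree on $M_\phi$. This functional has $L_1=1$ and $L_2=0$, and Theorem~\ref{thm:two}(ii) applies.

For Corollary~\ref{cor:est}, take $P\in\mathcal C_1$ and $Q\in\mathcal C_2$, and put $\Delta=\|P-Q\|_{\mathcal F^+}$. We have $E_Qf=E_Q\Lambda_\xi f$ and $E_Sf=E_P\Lambda_\xi f/E_P\Lambda_\xi1$. Hence
\[
E_Sf-E_Qf=(E_P-E_Q)\Lambda_\xi f-(E_Sf)(E_P-E_Q)\Lambda_\xi1 .
\]
It follows that $\|S-Q\|_{\mathcal F}\le2\Delta$ and $\|S-P\|_{\mathcal F}\le3\Delta$, so $|\tau(P)-\tau(Q)|\le5\Delta$. The same bound holds by assumption for two laws in one class. Finally, for any $P$ in the union, $\|\hat P-P\|_{\mathcal F^+}\le2\|\mathbb P_n-P\|_{\mathcal F^+}+1/n$. \qed

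\section{Proof of Theorem~\ref{thm:known}}\label{app:known}

On $\{R_1=1\}$, the odds of $R_2=0$ given $(X,Y)$ are $u_P(A_j)$. In $M_2$ they are unchanged by also conditioning on $R_3$. In either model, therefore,
\[
E_P(R_2u_PH\mid R_1=1)=E_P\{(1-R_2)H\mid R_1=1\}
\]
for $H=\psi(Y_2)$ and $H=B_b$. This gives the first identity below:
\begin{equation}\label{eq:dr}
E_P(\varphi_{u_P,b}\mid R_1=1)=\tau(P),\qquad
E_P(\varphi_{u,b_P}\mid R_1=1)=\tau(P).
\end{equation}
It holds for every bounded $b$ and does not require a bridge. The second identity holds for every bounded $u$, because Assumption~\ref{as:bridge} gives the middle term of \eqref{eq:phi} mean zero.

\textbf{Part (i).}
For $F\in M_j(p)$, let $f=R_1\{\varphi_{u_F,b_P}-\tau(F)\}$. This is a function of the record, and $|f|\le(1+K)/p$ because $0\le u_F\le p^{-1}-1$. By \eqref{eq:dr}, $E_Ff=0$ and $E_Pf=P(R_1=1)\{\tau(P)-\tau(F)\}$. Inequality \eqref{eq:tv} with $n=1$ yields $p|\tau(P)-\tau(F)|\le2(1+K)p^{-1}d(P,F)$.

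\textbf{Part (ii).}
Condition on $N\ge1$. Let $\mathbb D$ be the empirical law of the first-wave respondents minus $P^o(\cdot\mid R_1=1)$. Taking $u=u_P$ bounds $\hat\tau_j$ from above, and taking $b=b_P$ bounds it from below. By \eqref{eq:dr},
\[
|\hat\tau_j-\tau(P)|\le\sup_{u,b}|\mathbb D\varphi_{u,b}| .
\]
The $C^2$ balls are separable under locally uniform convergence, so these extrema are measurable.

Let $\tilde Y=(Y_1,R_2Y_2,R_3Y_3)$, and let $C$ denote constants depending only on $(p,K)$. Each $\varphi_{u,b}$ is a sum of three terms $g(O)f(\tilde Y)$, where $|g|\le1$ does not depend on $(u,b)$ and $\|f\|_{C^2}\le C$. Put $w(y)=1+|y|^2$. The function $1/w$ and its first two derivatives are square integrable on $\mathbb R^3$, so the Sobolev norm satisfies $\|f/w\|_{H^2(\mathbb R^3)}\le C$.

Since $2>3/2$, evaluation at $y$ is represented in $H^2(\mathbb R^3)$ by an element $k_y$ whose norm is finite and does not depend on $y$. Thus
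\[
\sup_f|\mathbb D\{gf(\tilde Y)\}|\le C\,\|\mathbb D\{g\,w(\tilde Y)k_{\tilde Y}\}\|_{H^2}.
\]
The right side involves an average of $N$ independent centered Hilbert-space variables. Its second moment is at most $C\,E_P\{w(\tilde Y)^2\mid R_1=1\}/N\le C/N$. When $N=0$, the error is at most one. The result follows from $E\{(N+1)^{-1}\}\le1/\{(n+1)p\}$. \qed

\section{Proofs of the Three-Wave Lower Bounds and Threshold}\label{app:three}

In this appendix, an expectation without a subscript is taken under $G$.

\subsection{Proof of Lemma~\ref{lem:mimic}}

The formula for $\tau$ follows from Table~\ref{tab:laws}. Since $R_1$ is an independent coin, revealing $Y_1$ for every unit and discarding $R_1$ can only increase $d$. The resulting densities, relative to the corresponding marginals of $G$, are
\[
\begin{array}{c|cc}
(R_2,R_3)&P_\delta&Q_\eta\\ \hline
(1,1)\text{ or }(1,0)&1/4&1/4\\
(0,1)&(1+\delta)/4&\{1+E(\eta\mid X,Y_1,Y_3)\}/4\\
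(0,0)&(1-D)/4&(1+D)/4
\end{array}
\]
Only the last row differs, and it has mass $1/4$ because $ED=0$. The Hellinger affinity is therefore
\[
\tfrac34+\tfrac14E\sqrt{1-D^2}\ge1-\tfrac14E(D^2).
\]
Substitution in \eqref{eq:d} gives the bound. \qed

\subsection{Preliminary Facts}

For any estimator, the triangle inequality gives
\[
E_P|\hat\tau-\tau(P)|+E_Q|\hat\tau-\tau(Q)|\ge|\tau(P)-\tau(Q)|\{1-\mathrm{TV}_n(P,Q)\}.
\]
With \eqref{eq:tv}, this yields Le Cam's bound: for $P,Q\in\mathcal G$,
\begin{equation}\label{eq:lecam}
\mathcal R_n(\mathcal G)\ge\tfrac12|\tau(P)-\tau(Q)|\{1-\sqrt n\,d(P,Q)\}.
\end{equation}

For $U\sim N(a,\sigma^2)$ and $s>0$, recall that
\begin{equation}\label{eq:probit}
E\,\Phi(U/s)=\Phi\big(a/\sqrt{s^2+\sigma^2}\big).
\end{equation}
Let $(Y_2,W)$ be centered and jointly Gaussian, with variances $1$ and $v$. Put $\lambda=\operatorname{Cov}(W,Y_2)/\sqrt{1+s^2}$. Exponential tilting and \eqref{eq:probit} give $E\{\Phi(Y_2/s)e^{zW}\}=e^{vz^2/2}\Phi(\lambda z)$ for real $z$. Both sides extend to entire functions. Setting $z=it$ and taking imaginary parts,
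\begin{equation}\label{eq:sin}
E\{\Phi(Y_2/s)\sin(tW)\}=\frac{e^{-vt^2/2}}{\sqrt{2\pi}}\int_0^{\lambda t}e^{w^2/2}\,dw .
\end{equation}
For $\lambda t>0$, the integral is at least $(e^{\lambda^2t^2/2}-1)/(\lambda t)$.

Call a Markov kernel \emph{injective} if it maps no nonzero finite signed measure to zero. Applying a nonconstant affine map on $\mathbb R$ and adding Gaussian noise is injective, because the Gaussian characteristic function has no zeros. In particular, each of two correlated, jointly Gaussian variables is complete for the other.

\begin{lemma}\label{lem:complete}
Under $G$, let $Y$ be nondegenerate Gaussian, with $Y_2$ and $Y_3$ correlated given $Y_1$. Suppose $X\indep(Y_1,Y_2)\mid Y_3$ and the kernel from $Y_3$ to $X$ is injective. Then $X$ is complete for $Y_2$ given $Y_1$, and $\tau$ is identified without the graph at every law in $\mathcal G$.
\end{lemma}

\begin{proof}
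Let $g(Y_1,Y_2)$ be integrable with $E(g\mid X,Y_1)=0$. For almost every $y_1$, the signed measure $g(y_1,y_2)G(dy_2\mid y_1)$ is mapped to zero by the kernel from $Y_2$ to $Y_3$ given $y_1$, followed by the kernel from $Y_3$ to $X$. Both are injective, so $g=0$ almost surely.

Now let $F\in M_1(p)\cup M_2(p)$ have the observed-data law of a member of $\mathcal G$. In either graph, $u_F$ is a bounded function of $(Y_1,Y_2)$, and
\[
F(R_1=1,R_2=0,dx,dy_1)=\tfrac14E(u_F\mid x,y_1)\,G(dx,dy_1).
\]
The left side is observed, so completeness determines $u_F$. It then determines $\tau(F)=\tfrac12E\{(1+u_F)\psi(Y_2)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}

\textbf{Step 1: Bridges.}
Let $b(y)=\Phi(\lambda y/\sqrt{1-\lambda^2})$. The law of $Y_1$ given $Y_2$ and the law of $Y_3$ given $(Y_1,Y_2)$ are both $N(rY_2,1-r^2)$. Since $\lambda^{-2}-r^2=r^2s^2$, equation \eqref{eq:probit} gives
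\begin{equation}\label{eq:bridges}
E\{b(Y_1)\mid Y_2\}=E\{b(Y_3)\mid Y_1,Y_2\}=\psi(Y_2).
\end{equation}
Thus $b(y_1)$ is a bridge for every $P_\delta$, and $2b(y_3)$ is a bridge for every $Q_\eta$. The odds are $1$ and $1+\eta$, respectively, and the outcome density relative to $G$ is at most $5/4$. Hence $\mathcal G_j\subset\mathcal P_j(1/4,K)$ for some $K$.

\textbf{Step 2: Identification.}
For $\beta>0$, apply Lemma~\ref{lem:complete}. Let $\beta=0$. By Theorem~\ref{thm:known}(i), we need only consider a competing law $F$ from the other graph.

Suppose first that $F\in M_2(p)$ and $F^o=P_\delta^o$. Under $F$, given $R_1=1$, we have $R_3\indep R_2\mid(Y_1,Y_2)$. The observed records show that $F(R_3=1\mid Y_1,Y_2,R_1=R_2=1)=1/2$. Consequently $F(R_3=1\mid Y_1,R_1=1,R_2=0)=1/2$, which means $E(\delta\mid Y_1)=0$. Gaussian completeness gives $\delta=0$ almost everywhere. Then $P_\delta=Q_0$, and stability within $M_2$ gives $\tau(F)=\tau(P_\delta)$.

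Suppose next that $F\in M_1(p)$ and $F^o=Q_\eta^o$. The function $k=1/\pi_3^F(1,\cdot)$ satisfies $E\{k(Y_3)\mid Y_2\}=2$, so $k=2$ almost everywhere. Given $R_1=1$, the outcomes under $F$ therefore have subprobability law $G/2$ on $\{R_2=1\}$ and $u_F(Y_2)G/2$ on $\{R_2=0\}$.

Put $\delta=2\pi_3^F(0,\cdot)-1$. Matching the third-wave response rate given $(Y_1,R_1=1,R_2=0)$ gives $E\{u_F(Y_2)\delta(Y_3)\mid Y_1\}=0$. The Markov property and completeness yield $u_F(Y_2)E(\delta\mid Y_2)=0$. The first factor is positive on a set of positive measure, and the second is real analytic. Hence $E(\delta\mid Y_2)=0$, and so $\delta=0$ almost everywhere. By \eqref{eq:bridges}, under both $F$ and $Q_\eta$ the target is now the mean of the observable quantity $R_2\psi(Y_2)+2(1-R_2)R_3b(Y_3)$ given $R_1=1$. This proves (i).

\textbf{Step 3: The case $\lambda\le\kappa$.}
Let $Z=E(Y_3\mid X,Y_1)$. Then $Z\mid Y_3\sim N(\kappa^2Y_3,\kappa^2-\kappa^4)$. Put $\sigma=\kappa(\kappa^2/\lambda^2-1)^{1/2}$ and $q=\Phi(Z/\sigma)$, read as $1\{Z>0\}$ if $\sigma=0$. Equation \eqref{eq:probit}, or its limit at zero scale, gives $E(q\mid Y_3)=b(Y_3)$. On $\{R_1=1\}$, consider the bounded statistic
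\[
H=R_2\psi(Y_2)+(1-R_2)\{2R_3b(Y_3)-(2R_3-1)q\}.
\]
By \eqref{eq:bridges},
\begin{align*}
E_{P_\delta}(H\mid R_1=1)&=E\psi(Y_2)+\tfrac12E[\delta(Y_3)\{b(Y_3)-q\}]=\tau(P_\delta),\\
E_{Q_\eta}(H\mid R_1=1)&=\tfrac12E\psi(Y_2)+\tfrac12E\{(1+\eta)b(Y_3)\}=\tau(Q_\eta).
\end{align*}
Averaging $H$ over the first-wave respondents proves (ii).

\textbf{Step 4: The case $\lambda>\kappa$.}
Let $W=(r+r^{-1})Y_2-Y_1$. Direct calculation gives
\[
\operatorname{Var}W=v,\quad\operatorname{Cov}(W,Y_1)=r^2,\quad
\operatorname{Cov}(W,Y_2)=r^{-1},\quad\operatorname{Cov}(W,Y_3)=1 .
\]
Thus $W-Y_3$ is independent of $(X,Y_1,Y_3)$ and has variance $v-1$. Likewise, $W-Z$ is independent of $(X,Y_1)$ and has variance $v-\kappa^2$.

For $t\ge1$, take $\eta=at^{-2}\sin(tW)$ with $a=\tfrac12(r+r^{-1})^{-2}$. Then $E\eta=0$ and $\|\eta\|_{C^2}\le1/2$. Lemma~\ref{lem:mimic} applies with
\[
\delta=at^{-2}e^{-(v-1)t^2/2}\sin(tY_3),\qquad
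D=at^{-2}e^{-(v-\kappa^2)t^2/2}\sin(tZ).
\]
Choose $t^2=\log n/(v-\kappa^2)$, and call the resulting laws $P_n$ and $Q_n$. Then $n\,d(P_n,Q_n)^2\le a^2t^{-4}/2\to0$. By \eqref{eq:sin}, there are $c',c''>0$ such that, for large $n$,
\[
\tau(Q_n)-\tau(P_n)\ge c't^{-3}e^{-(v-\lambda^2)t^2/2}=c''(\log n)^{-3/2}n^{-\gamma}.
\]
Inequality \eqref{eq:lecam} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}

We place the information that separates the graphs in rare covariate categories. The use of rare categories to force slow rates is a classical device; see \citet{Devroye1982}.

\textbf{Step 1: The base law.}
Let $Y$ be centered Gaussian with unit variances, adjacent correlations $1/2$, and $Y_1\indep Y_3$. Given $Y_2$, the variable $2Y_1$ has law $N(Y_2,3)$. Given $(Y_1,Y_2)$, the variable $(Y_1+3Y_3)/2$ has law $N(Y_2,3/2)$. By \eqref{eq:probit},
\[
\Phi(2y_1)\qquad\text{and}\qquad2\Phi\{(y_1+3y_3)/\sqrt{10}\}
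\]
are bridges for $P_\delta$ and $Q_\eta$, respectively. This proves (i), with $K$ independent of the choice of $X$.

Let $\omega_1,\omega_2,\ldots$ enumerate the rationals, and put $h_j(y)=\sin(\omega_jy+\pi/4)$. Take $X=(J,V)$. Here $J$ is independent of $Y$ and has a law on the positive integers, with full support, to be chosen below. The variable $V$ is a sign with $E(V\mid J,Y)=h_J(Y_3)/2$.

If this kernel maps a finite signed measure to zero, the measure integrates every $h_j$ to zero. Using the frequencies $\pm\omega$, its Fourier transform vanishes at every rational, and hence everywhere. The kernel is therefore injective, and Lemma~\ref{lem:complete} proves (ii).

\textbf{Step 2: Perturbations hidden from the first $m$ categories.}
Let $W=2Y_2-Y_1$. Then $\operatorname{Var}W=3$, $\operatorname{Cov}(W,Y_2)=3/2$, and $W-Y_3$ is independent of $(X,Y_1,Y_3)$. Let $\mathcal V$ be the linear span of $\{\sin(tW):t>0\}$. Every $\eta\in\mathcal V$ has mean zero and finite $C^2$ norm, and $E(\eta\mid X,Y_1,Y_3)=\delta(Y_3)$ for an odd function $\delta$.

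On $\mathcal V$, define $\ell(\eta)=E\{\eta\psi(Y_2)\}$ and $\ell_j(\eta)=E\{\eta\sin(\omega_jY_3)\}$. We have
\[
e^{3t^2/2}\,\ell_j\{\sin(tW)\}=e^{-\omega_j^2/2}\sinh(\omega_jt).
\]
By \eqref{eq:sin}, $e^{3t^2/2}\ell\{\sin(tW)\}$ grows faster than every exponential in $t$. So $\ell$ is not a linear combination of $\ell_1,\ldots,\ell_m$, and it does not vanish on their common kernel. After rescaling, we obtain $\eta_m\in\mathcal V$ with
\[
\|\eta_m\|_{C^2}\le\tfrac12,\qquad
\ell_1(\eta_m)=\cdots=\ell_m(\eta_m)=0,\qquad
a_m:=\tfrac12\ell(\eta_m)>0 .
\]
None of these quantities depends on the law of $J$.

Let $\delta_m$ correspond to $\eta_m$. Since $\delta_m$ is odd, $E\delta_m=0$ and $E(\delta_mh_j)=2^{-1/2}\ell_j(\eta_m)$. As $Y_1\indep(X,Y_3)$, on $\{J=j,V=\pm1\}$ we have
\[
D=\frac{E\{\delta_m(1\pm h_j/2)\}}{E(1\pm h_j/2)},
\]
which vanishes for $j\le m$. Since $|D|\le1/2$, Lemma~\ref{lem:mimic} gives
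\begin{equation}\label{eq:rare}
\tau(Q_{\eta_m})-\tau(P_{\delta_m})=a_m,\qquad
d(P_{\delta_m},Q_{\eta_m})^2\le G(J>m)/8 .
\end{equation}

\textbf{Step 3: The law of $J$.}
For all large $n$, there is a largest $m(n)\le n$ with $a_{m(n)}\ge4\epsilon_n$. Every fixed $m$ eventually qualifies, so $m(n)\to\infty$. Hence
\[
n_m=1+\max\big(\{0\}\cup\{n:m(n)\le m\}\big)
\]
is finite and nondecreasing in $m$. Define the law of $J$ by $G(J>m)=2^{-m}n_m^{-2}$ for $m\ge1$. These tails are below one and decrease strictly to zero, so the law has full support.

Since $n\le n_{m(n)}$, we have $n\,G\{J>m(n)\}\le1/n$. Equations \eqref{eq:lecam} and \eqref{eq:rare} now give
\[
\mathcal R_n(\mathcal G)\ge\tfrac12a_{m(n)}\{1-(8n)^{-1/2}\}>\epsilon_n
\]
for all large $n$. \qed

\end{document}
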